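# Sharp Multiplier Bounds for Ramp-Constrained Economic Dispatch and Complexity Barriers for Splitting SQP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how large the Lagrange multipliers (prices) of ramp-constrained economic dispatch can be. We deduce limits on the iteration complexity of the splitting SQP algorithms that Jian, Ma, Xu and Han applied to this problem. Firstly, for one area with $N\ge2$ units, $T\ge2$ periods and smooth, possibly nonconvex costs, we find the exact worst-case factor by which prices must leave the range of the marginal costs. It has order $T\min\{N,T\}$. Secondly, we add one line limit between two groups of units. The factor becomes exponential in $T$ once each group has two units. With exactly two units per group, it is $\varphi^{T/2}$ up to a factor $O(T)$, where $\varphi$ is the golden ratio. Thirdly, we consider methods that build their multiplier from zero by steps along constraint residuals. On a four-unit linear instance with odd $T$, they need a penalty or a total step length of order $\varphi^{T/2}$ to be both near the solution and nearly stationary. Finally, for linear costs, bounded integer data and a fixed penalty, the worst-case iteration count of the method of multipliers started from zero is polynomial for one area. For two areas of two units, it is $\varphi^T$ up to polynomial factors.

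## 1 Introduction

We begin with the two-block problem

$$\min\{f(x)+\theta(y)\mid Ax+By=b,\ r\le Cx+Dy\le s,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}$$

where $f,\theta$ are smooth and $\mathcal X,\mathcal Y$ are boxes. Jian, Ma, Xu and Han [1] introduce slack variables for the inequalities, split the SQP subproblem by blocks, and move the multiplier along the constraint residual. They prove that accumulation points are primal-dual solutions. Their application is economic dispatch (ED) with ramp limits, with the generating units divided into two blocks. They report 28 to 32 iterations for 10 to 250 units, and they leave the iteration complexity open.

Related methods have quantitative guarantees. Fast local convergence is studied in [2]. The $O(\varepsilon^{-2})$ bounds of [3,4] concern KKT residuals, and their constants depend on multiplier bounds or error bounds of the instance. For linear programs, first-order methods have polynomial guarantees in terms of the size and magnitude of the data when the matrix is totally unimodular [5] or has small circuit imbalance [6]. To use such results for ED, one must know how these quantities grow with the number of units and periods.

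On the other hand, the multipliers of the power balance equations are electricity prices. Their dependence on ramp limits, including price spikes and dips, is well documented; see, e.g., [7,8]. We know of no earlier determination of their worst-case size.

In this work, we study the ED model of [1] and the same model with a line limit between the two blocks, which is again of the form (1). Our results are as follows.

(i) For one area, we find the best possible price bound for every $N$ and $T$ (Theorem 1). If the marginal costs lie in $[0,1]$ and $N\ge T$, the largest unavoidable price is exactly $\lfloor (T+1)^2/4\rfloor$.

(ii) For two areas, the worst case is exponential in $T$ if and only if both areas have at least two units. For two units in each area, the growth rate per period is exactly $\sqrt\varphi$ (Theorem 2).

(iii) On the two-area model, neither the algorithm of [1] nor any variant with residual multiplier steps and polynomially bounded parameters has a polynomial bound for reaching a nearly stationary point close to the solution (Theorem 3).

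(iv) For the method of multipliers with a fixed penalty on four-unit linear instances with bounded integer data, we give upper and lower bounds with the same exponential rate $\varphi^T$ (Theorem 4).

Network potentials, Cramer's rule and elementary vectors are classical tools, and the network structure alone gives an $O(NT)$ price bound for one area. The contributions are the exact constant, the two extremal constructions, the golden-ratio determinant bound and their consequences.

Section 2 describes the models. Sections 3 and 4 treat one and two areas, respectively. Section 5 applies the results to algorithms, and Section 6 concludes.

**Notation.** We write $\varphi=(1+\sqrt5)/2$ and $\rho=\sqrt\varphi$. The Fibonacci numbers are $\Phi_0=0,\ \Phi_1=1,\ \Phi_{j+1}=\Phi_j+\Phi_{j-1}$. The vectors $e_i$ are unit coordinate vectors, $\|\cdot\|$ is the Euclidean norm, and $N_{\mathcal B}(u)$ is the normal cone of $\mathcal B$ at $u$.

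## 2 Motivation and problem description

The *one-area problem* has units $i=1,\dots,N$ and periods $t=1,\dots,T$:

$$
\begin{aligned}
\min\quad &F(p)=\sum_{i,t}f_i(p_{i,t})\\
\text{s.t.}\quad &\sum_i p_{i,t}=P_t,\qquad \underline p_i\le p_{i,t}\le\bar p_i,\qquad -D_i\le p_{i,t}-p_{i,t-1}\le U_i .
\end{aligned}\tag{2}
$$

The functions $f_i$ are continuously differentiable, and the initial outputs $p_{i,0}$ are given. All limits are finite, with $\underline p_i<\bar p_i$ and $D_i,U_i>0$.

In the *two-area problem*, the first $N_1\ge1$ units form area 1 and the other $N_2\ge1$ units form area 2. The load is $P_t=P_t^1+P_t^2$, and a line of capacity $Q>0$ adds the constraints

$$-Q\le\sum_{i>N_1}p_{i,t}-P^2_t\le Q .\tag{3}$$

Write the balance equations as $Ep=P$. Write all other constraints as $Rp\in\mathcal B$, where $\mathcal B$ is a box and $R=\binom{I}{C}$. We call the rows of $R$ *limit rows*. They are the output rows in $I$ and the ramp and line rows in $C$. The constants $p_{i,0}$ and $P_t^2$ are absorbed into $\mathcal B$.

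Let $p$ be feasible and $g=\nabla F(p)$. Then $p$ is a KKT point if

$$g=E^\top\lambda+R^\top y,\tag{4}$$

where $y_\ell>0$ only if row $\ell$ is at its lower limit, and $y_\ell<0$ only if it is at its upper limit.

Denote the entries of $y$ by $\mu_{i,t}$ for the outputs, $\nu_{i,t}$ for the ramps $p_{i,t+1}-p_{i,t}$, and $\gamma_t$ for the line. Put $\nu_{i,T}=0$. The *price* in period $t$ is $\lambda_t$ in area 1 (or in the only area), and $\lambda_t+\gamma_t$ in area 2. Then (4) reads

$$\nu_{i,t}-\nu_{i,t-1}=(\text{price in the area of unit } i)-g_{i,t}+\mu_{i,t}.\tag{5}$$

Suppose that all $g_{i,t}$ lie in $[\underline c,\bar c]$, and let $\Delta=\bar c-\underline c$. For problems of a given size, the *amplification factor* is the least $\Gamma\ge0$ such that every KKT point of every instance has multipliers with all prices in

$$[\,\underline c-\Gamma\Delta,\ \bar c+\Gamma\Delta\,].\tag{6}$$

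We denote it by $\Gamma(N;T)$ for one area and by $\Gamma(N_1,N_2;T)$ for two. Adding a constant to all $g_{i,t}$ shifts the prices by that constant. Hence the case $\Delta=0$ is trivial, and otherwise we may normalize $[\underline c,\bar c]=[0,1]$.

An algorithm that accumulates bounded residuals needs many steps to produce a large price. This motivates the study of $\Gamma$. Our lower bounds use the following lemma.

**Lemma 1.** *Let $(\lambda,y)$ be multipliers at $p$, and let $E\delta=e_h$. If $R(p-\epsilon\delta)\in\mathcal B$ for some $\epsilon>0$, then $\lambda_h\ge g^\top\delta$. If every active limit row vanishes on $\delta$, then $\lambda_h=g^\top\delta$.*

**Proof** By (4), $g^\top\delta=\lambda_h+y^\top R\delta$. The sign rule makes each term of $y^\top R\delta$ nonpositive in the first case and zero in the second. $\square$

**Remark 1.** An example with given prices can be enlarged by a *follower*. This is a unit with zero cost, output limits $[0,1]$, $D_i=U_i=2$ and $p_{i,0}=0$. It produces $1$ when its price is positive and $0$ otherwise, and its output is added to the load of its area. Condition (5) holds with $\nu=0$ and $\mu$ equal to minus the price. Thus the KKT conditions persist, and so does a direction $\delta$ from Lemma 1, extended by zero.

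## 3 Multiplier analysis for one area

Let $M=\min\{N,T\}$ and $n=\lfloor M/2\rfloor$, and define

$$\Gamma_*=\begin{cases}n(T+1-n)-1,&M\text{ even},\\ n(T+1-n),&M\text{ odd}.\end{cases}\tag{7}$$

If $N\ge T$, then $\Gamma_*+1=\lfloor(T+1)^2/4\rfloor$.

**Lemma 2.** *Every KKT point of (2) with all $g_{i,t}\in[0,1]$ has multipliers with $-\Gamma_*\le\lambda_t\le1+\Gamma_*$ for all $t$.*

**Proof** We build a directed graph with levels $\tau=0,\dots,T$. Level $\tau$ consists of a *hub* $\tau$ and the nodes $(i,\tau)$, $i=1,\dots,N$. The arcs are as follows.

| Arc | Length | Present when |
|---|---|---|
| $(i,t-1)\to(i,t)$ | $g_{i,t}$ | $p_{i,t}<\bar p_i$ |
| $(i,t)\to(i,t-1)$ | $-g_{i,t}$ | $p_{i,t}>\underline p_i$ |
| $\tau\to(i,\tau)$ | $0$ | $\tau=T$ or $p_{i,\tau+1}-p_{i,\tau}<U_i$ |
| $(i,\tau)\to\tau$ | $0$ | $\tau=T$ or $p_{i,\tau+1}-p_{i,\tau}>-D_i$ |
| $t-1\to t$ | $1+\Gamma_*$ | always |
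| $t\to t-1$ | $\Gamma_*$ | always |

We call the last two kinds *hub arcs*. A *potential* is a function $\pi$ on the nodes whose increase along each arc is at most the length of that arc. A potential exists if and only if no simple directed cycle has negative length [9, Theorem 8.2].

For a function $\pi$ on the nodes, set

$$\lambda_t=\pi(t)-\pi(t-1),\quad \nu_{i,\tau}=\pi(\tau)-\pi(i,\tau),\quad \mu_{i,t}=g_{i,t}-\pi(i,t)+\pi(i,t-1).$$

These numbers satisfy (5), and every solution of (5) arises in this way. The inequalities for the first four kinds of arcs are exactly the sign rules and $\nu_{i,T}=0$. Those for the hub arcs are the desired bounds. Since $p$ is a KKT point, cycles without hub arcs have nonnegative length.

Now take a simple cycle with $b\ge1$ hub arcs. A cycle of two opposite hub arcs has positive length, so we may assume that no two of its arcs are opposite. Suppose that the cycle goes $m_t$ times from level $t-1$ to level $t$. It then also goes back $m_t$ times. Let $b_t\in\{0,1\}$ count the hub arcs among these crossings. The length of the cycle is at least

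$$b(1+\Gamma_*)-\sum_t m_t.\tag{8}$$

Each unit supplies at most one crossing, so $2m_t\le N+b_t$.

The crossings cut out $m_t$ disjoint pieces of the cycle in levels $0,\dots,t-1$. Each piece contains a hub. Otherwise it would stay on the nodes of one unit, and would be entered and left by opposite arcs. Hence $m_t\le t$. The same argument in levels $t,\dots,T$ gives $m_t\le T+1-t$.

If $N\ge T$, it follows that

$$\sum_tm_t\le\sum_t\min\{t,T+1-t\}=\lfloor(T+1)^2/4\rfloor=1+\Gamma_*.$$

If $N<T$, we use

$$\sum_t\min\{t,T+1-t,n\}=\sum_{j=1}^n(T+2-2j)=n(T+1-n).$$

For even $N$ we have $m_t\le n$, so $\sum_t m_t\le1+\Gamma_*$. For odd $N$ we have $m_t\le n+b_t$, so $\sum_tm_t\le\Gamma_*+b$. In every case (8) is nonnegative, and a potential exists. $\square$

The next lemma attains this bound with a load that has a single peak.

**Lemma 3.** *Let $M\ge2$ and $h=M-n$. There is a feasible instance of (2) with costs $f_i(x)=c_ix$, $c_i\in\{0,1\}$, in which every multiplier satisfies $\lambda_h\ge1+\Gamma_*$.*

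**Proof** By Remark 1, it suffices to use $M$ units. Define $v_0,\dots,v_M$ by

$$v_{2j}=h-1-j,\quad v_{2j+1}=T-j\quad\text{for subscripts less than }M,\qquad v_M=h.$$

Since $h\le T-n$, we have $v_i>v_{i-1}$ for odd $i$ and $v_i<v_{i-1}$ for even $i$. Let

$$I_i=\{t:\min(v_{i-1},v_i)<t\le\max(v_{i-1},v_i)\}.$$

Take $c_i=1$ for odd $i$ and $c_i=0$ for even $i$.

We first choose the prices. Put $L=T+1-h$. Let $\sigma=h$ if $M$ is odd and $\sigma=0$ if $M$ is even, so that $nL+\sigma=1+\Gamma_*$. Set

$$\lambda_h=nL+\sigma,\qquad\lambda_{h+1}=-\sigma,\qquad \lambda_t=-L\quad(t<h\text{ or }t>T-n+1),$$

and let all other prices be zero. Only $\lambda_h$ is positive.

For $i<M$, the interval $I_i$ contains $h,\dots,T-n+1$, where the prices sum to $nL$. For odd $i$ it has $n-1$ further periods, and $|I_i|=L$. For even $i$ it has $n$ further periods. Therefore

$$\sum_{t\in I_i}(\lambda_t-c_i)=0.\tag{9}$$

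For odd $M$, (9) also holds for $I_M=\{1,\dots,h\}$. For even $M$, we let unit $M$ be a follower.

Next we specify the other units. Write $I_i=\{a,\dots,b\}$, where $a\le h\le b$. Give unit $i$ the output limits $[0,2]$ and

$$U_i=\frac1{h-a+\frac12},\quad D_i=\frac1{b-h+\frac12},\quad
p_{i,t}=\begin{cases}\max\{0,1-U_i(h-t)\},&0\le t\le h,\\ \max\{0,1-D_i(t-h)\},&t\ge h.\end{cases}$$

Its output is positive exactly on $I_i$. The ramps into and out of $I_i$ are strictly within their limits. Let $P_t$ be the total output of all units.

Put $\nu_{i,\tau}=\sum_{t\in I_i,\,t\le\tau}(\lambda_t-c_i)$. Put $\mu_{i,t}=0$ on $I_i$ and $\mu_{i,t}=c_i-\lambda_t\ge0$ elsewhere. Then (5) holds. By (9), $\nu_{i,\tau}\le0$ for $a\le\tau<h$, $\nu_{i,\tau}\ge0$ for $h\le\tau<b$, and $\nu_{i,\tau}=0$ otherwise. These signs agree with the active ramp limits, so $p$ is optimal.

Finally, let $\delta_{i,t}=\mathbf 1[t\le v_i]-\mathbf 1[t\le v_{i-1}]$. This equals $(-1)^{i+1}$ on $I_i$ and zero elsewhere, so $p-\epsilon\delta$ respects all limits for small $\epsilon>0$. The sum over $i$ telescopes to $E\delta=e_h$. Moreover,

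$$g^\top\delta=\sum_{i\text{ odd}}|I_i|=nL+\sigma .$$

Lemma 1 gives the claim. $\square$

Combining the two lemmas, we obtain the exact amplification factor.

**Theorem 1.** *For all $N,T\ge1$, we have $\Gamma(N;T)=\Gamma_*$. Neither endpoint of (6) can be improved.*

**Proof** Lemma 2 gives the bound. If $M=1$, then $\Gamma_*=0$, and a unit with no active limits forces the price to equal its marginal cost. If $M\ge2$, Lemma 3 attains the upper endpoint. Replace $p$ by $2-p$ and $c_i$ by $1-c_i$, and reflect the limits and loads accordingly. This replaces $\lambda$ by $1-\lambda$ and attains the lower endpoint. $\square$

**Remark 2.** The extremal price vector can be made unique. In Lemma 3, the optimal value is a polyhedral convex function of $P$ with full-dimensional domain, and its subgradients are the price vectors. It is differentiable at loads arbitrarily close to $P$. At sufficiently close such loads, its gradient is a subgradient at $P$.

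**Remark 3.** With convex costs, identical units with equal initial outputs can be averaged and treated as one unit. Thus only the number of distinct units matters. The tests in [1] use copies of five units and $T=24$. Here $\Gamma(5;24)=46$, whereas $\Gamma(N;24)=155$ for $N\ge24$.

## 4 An extension to two areas

We now add constraint (3) and consider the following instance.

**Example 1.** Area 1 has units 1 and 2, and area 2 has units 3 and 4. All output limits are $[0,5]$, and $Q=1$. Units 1 and 3 are *expensive*, with $f_i(x)=x$, $D_i=1$ and $U_i=4$. Units 2 and 4 are *cheap*, with $f_i=0$, $D_i=4$ and $U_i=2$. The loads and a feasible dispatch $p^*$ have period four:

| $t \bmod 4$ | $P_t^1$ | $P_t^2$ | $p^*_{1,t}$ | $p^*_{2,t}$ | $p^*_{3,t}$ | $p^*_{4,t}$ |
|---|---|---|---|---|---|---|
| 1 | 8 | 2 | 4 | 3 | 2 | 1 |
| 2 | 3 | 2 | 3 | 0 | 1 | 1 |
| 3 | 2 | 8 | 2 | 1 | 4 | 3 |
| 0 | 2 | 3 | 1 | 1 | 3 | 0 |

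The last row also gives the initial outputs.

Define the strictly increasing sequence

$$G_{-2}=2,\quad G_{-1}=3,\quad G_0=4,\quad G_1=5,\qquad G_s=G_{s-2}+G_{s-4},$$

and let $\Pi_T=G_T-4$. Then $\Pi_2,\dots,\Pi_5$ equal $2,4,6,9$, and $\Pi_T=\Pi_{T-2}+\Pi_{T-4}+4$. By induction, $\Pi_T\ge\varphi^{T/2}$ for $T\ge2$.

**Lemma 4.** *In Example 1, $p^*$ is optimal, and it is the only solution when $T$ is odd. There is a direction $\delta$ on which all active limit rows vanish, with*

$$E\delta=e_1,\qquad g^\top\delta=\Pi_T,\qquad\|R\delta\|_1\le8\Pi_T.\tag{10}$$

*In particular, every multiplier has $\lambda_1=\Pi_T$.*

**Proof** In period $t$, say that area 1 is in *phase* $t$ and area 2 in phase $t+2$, both reduced modulo 4 to $\{1,2,3,4\}$. The active limits are exactly the following:

- the downward ramp of an expensive unit when it leaves phase 1, 2 or 3;
- the upward ramp of a cheap unit when it leaves phase 4;
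- the lower output limit of a cheap unit in phase 2;
- the line limit in odd periods, when the area in phase 1 imports.

With $s=T-t$, define the multipliers of each area by the table below. It is also used for $\nu_{i,0}$. The expensive units have $\mu=0$.

| Phase | Price | $\nu_{i,t}$, expensive | $\nu_{i,t}$, cheap | $\mu_{i,t}$, cheap |
|---|---|---|---|---|
| 1 | $G_{s+1}-4$ | $G_{s+1}-5$ | $0$ | $0$ |
| 2 | $4-G_s$ | $G_{s-2}-2$ | $0$ | $G_s-4$ |
| 3 | $0$ | $G_{s-1}-3$ | $0$ | $0$ |
| 4 | $4-G_s$ | $0$ | $4-G_s$ | $0$ |

All $\nu_{i,T}$ vanish, as one sees by putting $s=0$. The value $\nu_{i,t-1}$ is read from the preceding phase with $s+1$ in place of $s$. Using $G_{s+2}=G_s+G_{s-2}$, the differences $\nu_{i,t}-\nu_{i,t-1}$ in the four phases are

$$
\begin{array}{lllll}
\text{expensive:}&G_{s+1}-5,&3-G_s,&-1,&3-G_s,\\
\text{cheap:}&G_{s+1}-4,&0,&0,&4-G_s .
\end{array}
$$

This verifies (5). The signs of $\nu$ and $\mu$ match the active limits. The two prices agree in even periods, and the importing area has the higher price in odd periods. Hence $p^*$ is optimal.

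If $T$ is odd, every active limit has a nonzero multiplier, so it is active at every solution. Given the outputs in period $t-1$, these limits and the balance equation determine the outputs in period $t$. Indeed, for odd $t$ they fix both area totals and one unit in each area. For even $t$ they fix three units and the system total. Thus the solution is unique.

Now let $j=\lceil t/2\rceil$. In phases 1, 2, 3 and 4, give the pair (expensive, cheap) of entries of $\delta$ the values

$$(\Phi_j,-\Phi_j),\qquad(\Phi_j,0),\qquad(\Phi_{j-1},-\Phi_{j-1}),\qquad(\Phi_{j-1},-\Phi_{j+1}),$$

respectively, with the single exception $\delta_{2,1}=0$.

The expensive entry is constant from phase 1 through phase 4, and the cheap entry is constant from phase 4 to phase 1. Also $\delta_{2,1}=\delta_{3,1}=0$, which covers the two active initial ramps. The cheap entry vanishes in phase 2. In odd periods both area sums vanish, except that area 1 has sum $1$ at $t=1$. In even periods the total is $\Phi_j+\Phi_{j-1}-\Phi_{j+1}=0$.

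So all active limit rows vanish on $\delta$, and $E\delta=e_1$. By Lemma 1, every multiplier has $\lambda_1=g^\top\delta$, and the table shows that this value is $\Pi_T$. The positive entries of $\delta$ sum to $\Pi_T$ and the negative ones to $1-\Pi_T$. Each column of $R$ has at most four nonzero entries, all equal to $\pm1$. This gives (10). $\square$

For $T=24$, the first price is $1216$, although all marginal costs are $0$ or $1$. By Theorem 1, four units in one area never require a price above $46$.

To show that the growth rate of Example 1 is the largest possible for four units, we bound determinants. Let $\kappa$ be the largest absolute determinant of a square matrix formed by all $T$ rows of $E$ and any $(N-1)T$ limit rows.

**Lemma 5.** *We have $\kappa=1$ for one area, and also for two areas if one of them has a single unit. For any two areas, $\kappa\le2^T$.*

**Proof** Consider one area and use the nodes from Lemma 2. Given $\delta$, put $\delta_{i,0}=\delta_{i,T+1}=0$ and send the flow

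- $\delta_{i,t}$ along $(i,t-1)\to(i,t)$,
- $\delta_{i,\tau+1}-\delta_{i,\tau}$ along $\tau\to(i,\tau)$,
- $\sum_i\delta_{i,t}$ along $t\to t-1$.

This is a bijection onto the real circulations on these arcs. Every row of $E$ or $R$ gives the flow on one arc.

Suppose that $NT$ such rows form a nonsingular matrix. The remaining arcs support no nonzero circulation, so they form a forest. Their flows follow from conservation by removing leaves one at a time. Hence integer right-hand sides give integer solutions. The inverse matrix is therefore integral, and the determinant is $\pm1$. This holds whether or not all balance rows are selected.

If one of two areas has a single unit, each line row is, up to sign and a balance row, an output row of that unit. So again $\kappa=1$.

In general, each balance row is the sum of two area rows. Expanding by multilinearity gives $2^T$ block diagonal determinants. Each of them is $0$ or $\pm1$ by the first part. $\square$

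For four units, we eliminate the periods one at a time and exhibit a set that each elimination enlarges by a factor of at most $\rho$. The use of such sets to bound matrix products goes back to Rota and Strang [10].

Let $V=\{v\in\mathbb R^4:\sum_iv_i=0\}$, with coordinate forms $x_1,\dots,x_4$. Call the vectors $e_i-e_j$, $i\ne j$, *roots*, and let

$$\mathcal W=\{x_1,x_2,x_3,x_4,x_3+x_4\}.$$

A *merge* replaces two coordinates $(v_i,v_j)$ by $(0,v_i+v_j)$. Put

$$|(a,b)|_\varphi=\max\{|a|,|b|\}+\varphi^{-1}\min\{|a|,|b|\}.$$

Let $\mathcal V$ consist of the vectors obtained, for some $k\ge0$, by $k$ merges from a vector $(a,-a,b,-b)$ with $|(a,b)|_\varphi\le\rho^{-k}$. The set $\mathcal V$ is closed under multiplication by numbers in $[-1,1]$. It contains $e_1-e_2$ and $e_3-e_4$. One merge shows that every root lies in $\rho\mathcal V$.

**Lemma 6.** *Let $v\in\mathcal V$ and $w\in\mathcal W$, and let $\alpha$ be a root. Then:*

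*(a) every sum of distinct coordinates of $v$ has absolute value at most $\rho$;*

*(b) $|w(v)|\le1$;*

*(c) $w(\alpha)v-w(v)\alpha\in\rho\mathcal V$.*

**Proof** Let $v$ arise from $(a,-a,b,-b)$ by $k$ merges. Write $A=\max\{|a|,|b|\}$ and $B=\min\{|a|,|b|\}$. Since $A\ge B$ and $2\le\rho^3$,

$$A+B\le\frac2\varphi\Big(A+\frac B\varphi\Big)\le\rho^{1-k}.\tag{11}$$

Every sum in (a) is a sum of some of $a,-a,b,-b$, so (11) proves (a). It also proves (b) for $k\ge1$. For $k=0$, we have $|w(v)|\le A\le1$.

For (c), note that $w(\alpha)\in\{0,\pm1\}$. If $w(\alpha)=0$, the vector is a root times a number in $[-1,1]$. Otherwise, changing the sign of $\alpha$, we may assume $w(\alpha)=1$. If $w=x_i$, then $v-w(v)\alpha$ arises from $v$ by one more merge, so it lies in $\rho\mathcal V$.

If $w=x_3+x_4$, then $v-w(v)\alpha=(a',-a',b',-b')$. One coordinate in each area is unchanged, so $|a'|$ and $|b'|$ are the absolute values of two distinct coordinates of $v$. For $k=0$, the vector is $v$ itself. For $k=1$, at most one coordinate of $v$ exceeds $A$ in absolute value, and

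$$|(a',b')|_\varphi\le A+B+A/\varphi=\varphi(A+B/\varphi)\le\rho .$$

For $k\ge2$, (11) gives $|(a',b')|_\varphi\le\varphi(A+B)\le\rho$. $\square$

**Lemma 7.** *If $N_1=N_2=2$, then $\kappa\le\varphi^{T/2}$.*

**Proof** Let $\Omega=x_1\wedge x_2\wedge x_3$ on $V$. Any three coordinates give the same form up to sign. Write $[v]=\Omega(v,\cdot,\cdot)$ and $[v,\alpha]=\Omega(v,\alpha,\cdot)$. The triple product identities give

$$w\wedge[v]=w(v)\Omega,\qquad w\wedge[v,\alpha]=\pm[\,w(\alpha)v-w(v)\alpha\,].\tag{12}$$

For roots $\alpha=e_i-e_j$ and $\alpha'$, direct calculation gives

$$[\alpha,\alpha']=\begin{cases}0,&\alpha'=\pm\alpha,\\ \pm x_l,&\text{they share one index and } l\text{ is unused},\\ \pm(x_i+x_j),&\text{they share no index}.\end{cases}\tag{13}$$

In particular, every $w\in\mathcal W$ has the form $[v,\alpha]$ with $v\in\{e_1-e_2,e_3-e_4\}\subset\mathcal V$.

We first express the determinant by a recursion. In each period, change to the unimodular coordinates given by three outputs and the total output. This removes the balance rows. Up to sign, the determinant is then the coefficient of the wedge product of the $3T$ selected limit rows, viewed as linear forms on $V^T$.

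Take the wedge product of the selected rows that involve only periods $1,\dots,t$. The other rows do not involve periods before $t$. Hence only the component of degree three in each of those earlier periods can contribute. Write this component as

$$\Omega^{(1)}\wedge\dots\wedge\Omega^{(t-1)}\wedge\omega_t,$$

where $\omega_t$ is a form on the $t$-th copy of $V$. Then $\omega_T=\pm\det\cdot\,\Omega$, and $\omega_1$ is a product of members of $\mathcal W$.

Let $x_i'-x_i$, $i\in J$, be the selected ramp rows between periods $t$ and $t+1$. If $|J|=4$, they sum to zero and the determinant vanishes. Otherwise choose $l\notin J$ and use the three coordinates other than $x_l$. Their dual basis consists of the roots $e_j-e_l$.

In the product $\omega_t\wedge\bigwedge_{i\in J}(x_i'-x_i)$, we may replace $x_i$ by $x_i'$ inside $\omega_t$ for all $i\in J$. A term of degree three in period $t$ must then take $-x_i$ from every ramp row, and must take each $x_j$ with $j\notin J\cup\{l\}$ from $\omega_t$. Thus, up to sign, $\omega_{t+1}$ is obtained from $\omega_t$ by two operations:

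1. contraction with zero to three distinct roots $e_j-e_l$ that have the index $l$ in common;
2. wedge multiplication by the selected output and line rows of period $t+1$, which belong to $\mathcal W$.

Next we bound these operations. With $|\theta|\le1$, $v\in\mathcal V$ and $\alpha$ ranging over the roots, define

$$\mathcal K=\{\theta,\ \rho^{-1}[v,\alpha],\ [v],\ \theta\Omega\},\qquad
\mathcal K'=\{\theta,\ [v,\alpha],\ \rho[v],\ \theta\Omega\}.$$

Then $\mathcal K\subset\mathcal K'\subset\rho\mathcal K$.

Operation 1 maps $\mathcal K$ into $\mathcal K'$, by the following three cases.

- One, two or three contractions of $\theta\Omega$ give $[\theta\alpha]$, $\pm\theta x_i$ or $\pm\theta$. All lie in $\mathcal K'$.
- One contraction of $[v]$ gives $[v,\alpha]$. Two give $\pm v_i$ by (13), and $|v_i|\le1$ by Lemma 6(b).
- One contraction of $\rho^{-1}[v,\alpha]$ gives a number in $[-1,1]$, by (13) and Lemma 6(a).

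Operation 2 maps $\mathcal K'$ into $\rho\mathcal K$. Indeed, multiplication by $w$ sends a 0-form of $\mathcal K'$ to a 1-form of $\mathcal K'$. By (12) and Lemma 6(c), it sends a 1-form of $\mathcal K'$ to a 2-form of $\mathcal K'$. By (12) and Lemma 6(b), it sends a 2-form of $\mathcal K'$ to $\theta'\Omega$ with $|\theta'|\le\rho$. It sends a 3-form to zero.

By induction, $\omega_t\in\rho^t\mathcal K$. Taking $t=T$ gives $|\det|\le\rho^T$. $\square$

On the basis of these lemmas, we obtain the growth of prices for two areas.

**Theorem 2.** *Let $T\ge2$ and $N=N_1+N_2$.*

*(i) If $\min\{N_1,N_2\}=1$, then $\Gamma(N_1,N_2;T)\le\frac32NT$.*

*(ii) If $N_1,N_2\ge2$, then $\varphi^{T/2}-1\le\Gamma(N_1,N_2;T)\le\frac32NT\,2^T$.*

*(iii) We have $\varphi^{T/2}-1\le\Gamma(2,2;T)\le6T\varphi^{T/2}$. In particular, $\Gamma(2,2;T)^{1/T}\to\sqrt\varphi$.*

**Proof** The lower bounds follow from Lemma 4 and Remark 1.

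For the upper bounds, apply Carathéodory's theorem for cones to (4), modulo the row space of $E$. It gives multipliers such that the limit rows with $y_\ell\ne0$ and the rows of $E$ are linearly independent. Complete these rows to a nonsingular matrix by adding output rows. This matrix is integral, so its determinant has absolute value at least one.

Subtracting $(\underline c+\bar c)/2$ from every $g_{i,t}$ leaves $y$ unchanged and makes $\|g\|_1\le NT\Delta/2$. Apply Cramer's rule and expand $g$ in output rows. This gives $|y_\ell|\le NT\Delta\kappa/2$. By (5), each price differs from a marginal cost by at most three entries of $y$. Hence $\Gamma\le\frac32NT\kappa$, and Lemmas 5 and 7 finish the proof. $\square$

## 5 Applications

As in [1], introduce slack variables $z$ for the rows $Cp$. For $u=(p,z)\in\mathcal B$, let

$$r(u)=(Ep-P,\ Cp-z),\qquad \mathcal L_\beta(u,\Lambda)=F(p)-\Lambda^\top r(u)+\frac\beta2\|r(u)\|^2 .$$

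The first entries of $r(u)$ and $\Lambda$, written $r_1(u)$ and $(\Lambda)_1$, belong to the balance equation of period 1. We denote the optimal value by $F^*$.

### 5.1 Splitting SQP algorithms

Algorithm A of [1] keeps $u_k\in\mathcal B$ and sets $\Lambda_{k+1}=\Lambda_k+\xi r(u_{k+1})$, with $\xi>0$. We use two facts from [1, Section 3]. First,

$$\mathcal L_\beta(u_{k+1},\Lambda_{k+1})\le\mathcal L_\beta(u_k,\Lambda_k)-\xi\|r(u_{k+1})\|^2.\tag{14}$$

Second, $r=0$ at a stopping point and, under Assumption 1 there, at every accumulation point of $(u_k,\Lambda_k)$. That assumption asks the subproblem matrices to be bounded and uniformly positive definite along bounded subsequences.

In Example 1, put $u^*=Rp^*$. Call a pair $(u,\Lambda)$ with $u\in\mathcal B$ *accurate* for the penalty $\beta\ge0$ if

$$\|u-u^*\|_\infty<1,\qquad \operatorname{dist}_\infty\big(0,\nabla_u\mathcal L_\beta(u,\Lambda)+N_{\mathcal B}(u)\big)\le\tfrac1{16}.$$

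Both tolerances are independent of $T$.

**Theorem 3.** *Consider Example 1 with odd $T\ge3$ and initial multiplier zero.*

*(i) Let $\Lambda=\sum_j\xi_jr(u_j)$ for finitely many points $u_j\in\mathcal B$ and real numbers $\xi_j$. If $(u,\Lambda)$ is accurate for $\beta$, then*

$$\beta+\sum_j|\xi_j|\ge\varphi^{T/2}/20 .$$

*(ii) Consider a run of Algorithm A of [1] with $\beta\le\varphi^{T/2}/40$ that satisfies Assumption 1 there, and that stops or has an accumulation point. If $(u_k,\Lambda_k)$ is accurate, then*

$$k\,\xi\,\big(\mathcal L_\beta(u_0,0)-F^*\big)\ge\varphi^T/16 .$$

*Here $\mathcal L_\beta(u_0,0)-F^*=O((1+\beta)T)$, uniformly in $u_0\in\mathcal B$.*

**Proof** Let $\delta$ be as in Lemma 4. Each coordinate in the support of $R\delta$ is inactive at $u^*$. By integrality, it lies at distance at least one from its limits. It is therefore inactive at any $u$ with $\|u-u^*\|_\infty<1$, and so $R\delta$ is orthogonal to $N_{\mathcal B}(u)$.

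The derivative of $r$ along $R\delta=(\delta,C\delta)$ is $(e_1,0)$. Hence

$$\nabla_u\mathcal L_\beta(u,\Lambda)^\top R\delta=\Pi_T-(\Lambda)_1+\beta r_1(u).\tag{15}$$

At an accurate pair, the left side is at most $\|R\delta\|_1/16\le\Pi_T/2$. On $\mathcal B$ we have $|r_1|\le10$, because the total output lies in $[0,20]$ and $P_1=10$. Thus

$$(\Lambda)_1+10\beta\ge\Pi_T/2\ge\varphi^{T/2}/2.\tag{16}$$

Since $(\Lambda)_1\le10\sum_j|\xi_j|$, this proves (i).

In (ii), the values $\mathcal L_\beta(u_k,\Lambda_k)$ decrease to the cost of a feasible point. So they are all at least $F^*$. By (14) and the Cauchy–Schwarz inequality,

$$\|\Lambda_k\|^2\le k\xi^2\sum_{j=1}^k\|r(u_j)\|^2\le k\xi\big(\mathcal L_\beta(u_0,0)-F^*\big).$$

By (16), the left side is at least $\varphi^T/16$. The last assertion holds because $F\le10T$ on $\mathcal B$, and $r$ has $6T$ uniformly bounded entries. $\square$

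**Remark 4.** Part (i) assumes nothing about how the points $u_j$ are computed. It allows any Hessian approximations, line searches, block orders and slack corrections. It also allows several multiplier steps of either sign in each iteration, as in ADMM and Peaceman–Rachford splitting. If the penalties and the total step length per iteration are bounded by a polynomial in $k$ and $T$, an accurate pair requires exponentially many iterations.

### 5.2 The method of multipliers

Solving the subproblems exactly, without splitting, does not remove the difficulty. For fixed $\beta>0$, consider

$$\Lambda_0=0,\qquad u_k\in\arg\min_{u\in\mathcal B}\mathcal L_\beta(u,\Lambda_{k-1}),\qquad\Lambda_k=\Lambda_{k-1}-\beta r(u_k).\tag{17}$$

Finite termination of this method on linear programs is classical; see, e.g., [11]. To count its iterations, we need a lower bound on the residuals.

**Lemma 8.** *Suppose that the limits, loads and initial outputs are integers. If a face $\mathcal F$ of $\mathcal B$ contains no zero of $r$, then*

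$$\|r(u)\|^2\ge\frac1{9(N+2)T\kappa^2}\qquad\text{for all }u\in\mathcal F.$$

**Proof** The box $\mathcal F$ is disjoint from the affine set $\{Rp:Ep=P\}$. Strict separation gives $y$ and $\lambda$ with

$$R^\top y=E^\top\lambda,\qquad\max_{u\in\mathcal F}y^\top u<\lambda^\top P.\tag{18}$$

The vectors $y$ for which the first equation has a solution form a subspace, on which $\lambda$ is a linear function of $y$. Every vector of a subspace is a sum of vectors of minimal nonempty support in that subspace whose signs agree with its own [12]. Both sides of the inequality in (18) are additive over such a sum. We may therefore assume that $y$ has minimal support.

Remove one row from this support. The remaining rows are independent modulo the rows of $E$, and can be completed to a basis by output rows. By Cramer's rule, a positive multiple of $y$ is integral with $\|y\|_\infty\le\kappa$. Use this multiple. The column $(1,t)$ of $R$ has at most three nonzero entries, so $\lambda$ is integral and $\|\lambda\|_\infty\le3\kappa$.

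The two sides of the inequality in (18) are now integers. Let $y_C$ be the part of $y$ that belongs to $C$. For $u=(p,z)\in\mathcal F$,

$$\lambda^\top(Ep-P)-y_C^\top(Cp-z)=y^\top u-\lambda^\top P\le-1 .$$

Since $r$ has at most $(N+2)T$ entries, the Cauchy–Schwarz inequality gives the claim. $\square$

**Theorem 4.** *Consider feasible instances with linear costs in which all cost coefficients, limits, loads and initial outputs are integers of absolute value at most $10$. Let $T\ge2$, and let $K$ be the worst-case number of iterations until (17) produces an optimal solution.*

*(i) For one area, $K\le2+O(N^2T^2/\beta)$.*

*(ii) For two areas with two units each,*

$$\frac{\varphi^T}{6\beta T}\le K\le2+O\!\Big(\frac{T^2\varphi^T}{\beta}\Big).$$

*The implied constants are absolute. Moreover, in Example 1, $\|u_k-u^*\|_\infty\ge1$ whenever $1\le k<\varphi^T/(6\beta T)$.*

**Proof** Let $d(\Lambda)=\min_{u\in\mathcal B}\mathcal L_0(u,\Lambda)$, so that $d\le F^*$. Put $W=F^*-d(0)=O(NT)$. The optimality condition in (17) shows that $u_k$ minimizes the affine function $\mathcal L_0(\cdot,\Lambda_k)$ over $\mathcal B$. Therefore

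$$d(\Lambda_k)=\mathcal L_0(u_k,\Lambda_{k-1})+\beta\|r(u_k)\|^2\ge d(\Lambda_{k-1})+\beta\|r(u_k)\|^2,\tag{19}$$

and $\beta\sum_k\|r(u_k)\|^2\le W$.

The minimizers of $\mathcal L_0(\cdot,\Lambda_k)$ form a face $\mathcal F_k$ that contains $u_k$. By Lemma 8, there are at most $9(N+2)T\kappa^2W/\beta$ indices $k$ for which $\mathcal F_k$ contains no zero of $r$. Once $\mathcal F_k$ contains such a zero, $d(\Lambda_k)=F^*$. Then (19) gives $r(u_{k+1})=0$, and $u_{k+1}$ is optimal. Lemmas 5 and 7 now give both upper bounds.

In Example 1, $d(0)=0$ and $F^*\le6T$. Hence

$$\|\Lambda_k\|^2\le k\beta^2\sum_{j\le k}\|r(u_j)\|^2\le6k\beta T .$$

If $u_k$ is optimal, then $\Lambda_k$ is a multiplier, and $(\Lambda_k)_1=\Pi_T$ by Lemma 4. If instead $\|u_k-u^*\|_\infty<1$, the same equality follows from (15) with penalty zero, since $u_k$ minimizes $\mathcal L_0(\cdot,\Lambda_k)$. In either case, $6k\beta T\ge\Pi_T^2\ge\varphi^T$. $\square$

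**Remark 5.** These lower bounds concern closeness to the solution, so they do not conflict with bounds on KKT residuals alone. In Example 1, the point $u^*-R\delta/\|R\delta\|_\infty$ lies in $\mathcal B$ at $\ell_\infty$-distance one from $u^*$. With the optimal multipliers, it satisfies every KKT condition except for an imbalance of order $\varphi^{-T/2}$ in the first period. Thus a very small residual does not certify an accurate two-area dispatch.

## 6 Conclusions

In this work, we found the exact worst-case price amplification for the dispatch model of [1]. We showed that one line limit between its two blocks changes polynomial growth into exponential growth once each block has two units. For two units per block, the rate is exactly $\sqrt\varphi$ per period. Consequently, the convergence theorem of [1] cannot be strengthened, with polynomially bounded parameters, to a polynomial bound for approaching a primal-dual solution of (1). This holds even for four generating units with linear costs and small periodic data.

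The results concern worst cases, and the following questions remain open.

(i) Determine the growth rate for two areas with more than four units, at least two in each area. By Theorem 2, it lies between $\sqrt\varphi$ and $2$.

(ii) Our examples use unequal upward and downward ramp limits. Determine the sharp bounds when $U_i=D_i$.

(iii) Estimate the prices and the iteration counts when the loads are randomly perturbed.
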